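# Category Tree Construction: Logarithmic Approximation with Threshold Slack and Near-Linear Hardness Without It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A category tree should contain a close match for as many as possible of $n$ weighted candidate categories. For the Exact variant, where a match must be identical to the candidate, Avron, Gershtein, Guy, Milo and Novgorodov gave an approximation ratio linear in $D$, the weighted average number of candidates that partially overlap a given one. We show that the dependence on $D$ drops exponentially if the algorithm may miss the similarity threshold by a fixed slack $\varepsilon>0$, while the optimum may not. For the Exact variant, a deterministic polynomial-time algorithm achieves ratio $O(\varepsilon^{-1}\log(D+2))$. For every fixed Jaccard or $F_1$ threshold and fixed slack, a randomized algorithm achieves $O(\log D)$ in polynomial time and $O(\log D/\log\log D)$ in quasi-polynomial time. For the Exact variant and small fixed slack, the last bound is optimal unless NP has randomized subexponential-time algorithms.

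We also show that slack is necessary. Without it, the Jaccard and $F_1$ variants are NP-hard to approximate within $n^{1-\gamma}$, for every $\gamma>0$ and every rational threshold in $(0,1)$. This raises the known hardness exponent from $1/2$ to the optimal value $1$.

## 1 INTRODUCTION

Online catalogs are browsed through category trees, in which every item is confined to one branch. Shoppers look for item sets that overlap freely, so no tree can offer all of them. Avron et al. [1] model this tension as the *Optimal Category Tree* problem (OCT): given $n$ weighted sets, find a tree that maximizes the weight of the sets whose similarity to some category is at least a threshold $\delta$.

Their approximation guarantee [1, Theorem 3.1] concerns the Exact variant, $\delta=1$. There, two sets *conflict* if they intersect and neither contains the other. A reduction to Maximum Independent Set gives a ratio of $O(D)$, where $D$ is the weighted average number of conflicts per set. Hardness results for independent sets leave room only for polylogarithmic savings in $D$, and no guarantee is given for $\delta<1$. However, the reduction settles every conflict by abandoning a set, which can be wasteful.

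*Example 1.1.* In a hardware store, the queries "drills" and "saws" return 200 products each and have a single toolkit in common. The two sets conflict, so an independent set contains only one of them. If the toolkit is listed under drills alone, the tree matches one query perfectly and the other with similarity $0.995$.

We therefore give the algorithm a *slack* $\varepsilon$. Its tree is scored at threshold $\delta-\varepsilon$ and compared with the best tree at threshold $\delta$. With no assumption on the sizes of the overlaps, we obtain the following results.

- **Exact variant (Theorem 3.1).** For every slack $\varepsilon\in[0,1)$, a deterministic polynomial-time algorithm has ratio
$$O\big(\min\{D+1,\ k,\ \sqrt{|U|},\ \varepsilon^{-1}\log(D+2)\}\big),$$
where $U$ is the set of items and $k$ is the largest set size. The first three terms need no slack, so the statement contains the guarantee of [1]. The last term is the main improvement.
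- **All thresholds (Theorem 3.4).** For fixed $0<\varepsilon<\delta\le1$, the Jaccard and $F_1$ variants admit a randomized $O(\log D)$-approximation with slack $\varepsilon$ in polynomial time. In quasi-polynomial time the ratio is $O(\log D/\log\log D)$.
- **Slack is necessary (Theorem 2.1).** With no slack, these variants are NP-hard to approximate within $n^{1-\gamma}$ for every rational $\delta\in(0,1)$. The previous bound, due to Gershtein et al. [2] and stated in [1, Theorem 2.3], is roughly $\sqrt n$.
- **The logarithm is nearly necessary (Theorem 2.2).** For the Exact variant and small fixed slack, ratio $o(\log D/\log\log D)$ is impossible in quasi-polynomial time, unless NP has randomized subexponential-time algorithms.

The logarithmic guarantees are bicriteria. At $\varepsilon=0$ we claim no improvement as a function of $D$ alone.

## 2 MODEL

We recall the model of [1], define slack, and state the hardness bounds.

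### 2.1 Formal Setting

**Input.** An instance is a family $Q$ of $n$ distinct nonempty subsets of a universe $U$, with rational weights $W(q)\ge0$ of positive total $W(Q)$. We write $N$ for the input length and $k$ for the largest set size.

**Solution space.** Two sets *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*. The categories of a valid tree form a laminar family, and every laminar family becomes a valid tree once the root $U$ is added. We identify the two notions. A laminar family has at most $2|U|$ nonempty members.

**Objective.** Let $J(q,C)=|q\cap C|/|q\cup C|$. A category $C$ *covers* $q$ at threshold $\delta$ if $J(q,C)\ge\delta$. The *$\delta$-score* of a tree is the weight of the sets it covers, and $\mathrm{OPT}_\delta(Q)$ is the largest $\delta$-score. A *$\rho$-approximation with slack $\varepsilon$* returns a tree whose $(\delta-\varepsilon)$-score is at least $\mathrm{OPT}_\delta(Q)/\rho$. For randomized algorithms, the score is taken in expectation.

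**Conflicts.** Let $C_2(q)$ be the number of input sets that cross $q$, and let
$$D=\frac{1}{W(Q)}\sum_{q\in Q}W(q)\,C_2(q).$$
This is the parameter $C_2(Q,W)$ of [1, Theorem 3.1]. We use this same definition at every threshold. Note that $D<n$. Bounds written as $\log D$ or $\log D/\log\log D$ are asymptotic in $D$.

### 2.2 Similarity Functions

The objective above is the threshold Jaccard variant, and $\delta=1$ is the Exact variant.

**$F_1$ variants.** Since $F_1=2J/(1+J)$, an $F_1$ threshold $\delta$ is the Jaccard threshold $\delta/(2-\delta)$. This map from $J$ to $F_1$ is 2-Lipschitz, so Jaccard slack $\varepsilon/2$ gives $F_1$ slack at most $\varepsilon$.

**Cutoff variants.** Here a covered set contributes its weight times its best similarity. For a fixed positive threshold, this changes every score by at most a constant factor.

It therefore suffices to give all proofs for the threshold Jaccard variant. We do not treat the Perfect-Recall variant, for which near-linear hardness is already known [2].

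### 2.3 Hardness Bounds

The following two theorems are proved in Section 4.

**THEOREM 2.1.** *Fix a rational $\delta\in(0,1)$, a real $\gamma\in(0,1)$ and an integer $r\ge2$. Without slack, the threshold and cutoff Jaccard and $F_1$ variants are NP-hard to approximate within $n^{1-\gamma}$. This holds even for unweighted instances in which any $r$ input sets can be covered by a single category.*

The exponent is optimal, since covering the heaviest set is an $n$-approximation. For $\delta<1$, a conflict is defined in [1] as a pair or triplet that no tree can cover. The instances above have no such conflicts, so unless P = NP, no ratio depending only on their number is achievable without slack.

**THEOREM 2.2.** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\beta>0}\mathrm{BPTIME}(2^{m^\beta})$, where $m$ is the input length. There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon\in[0,\varepsilon_0]$ and every nondecreasing $\rho(D)=o(\log D/\log\log D)$, the Exact variant has no randomized quasi-polynomial-time $\rho(D)$-approximation with slack $\varepsilon$.*

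## 3 LAYER-BASED ALGORITHM

The algorithm discards the sets with very many conflicts, splits the rest into layers by size, and solves each layer separately. It then merges layers that are far apart, which is possible because a few much smaller sets can do little damage to a large one. We begin with the Exact variant, where all steps are combinatorial, and then turn to general thresholds.

### 3.1 Exact Variant

Put $\Delta=\lceil8(D+1)^2\rceil$ and $Q_0=\{q\in Q:C_2(q)\le\Delta\}$. For an integer $B\ge2$, *layer $j$* consists of the sets of $Q_0$ with size in $[B^j,B^{j+1})$. In this subsection $B=2$, and for $\varepsilon>0$ we put $g=\lceil\log_2(4(\Delta+1)^2/\varepsilon)\rceil$.

> **Algorithm 1: Exact variant**
> 1. Compute a greedy conflict-free subfamily of $Q$.
> 2. Compute $Q_0$ and split it into layers.
> 3. In each layer, pack chains greedily.
> 4. If $\varepsilon>0$, then for each residue modulo $g$, merge the solutions of the layers with that residue.
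> 5. Among the solutions of lines 1, 3 and 4, return one whose selected sets have the largest weight.

**THEOREM 3.1.** *Given an instance and a rational $\varepsilon\in[0,1)$, Algorithm 1 runs in deterministic polynomial time. It returns a tree and a subfamily of $Q$ of weight at least $\mathrm{OPT}_1(Q)/\rho$, such that each set $q$ of the subfamily has a category $C\subseteq q$ with $|C|\ge(1-\varepsilon)|q|$. Here*
$$\rho=O\big(\min\{D+1,\ k,\ \sqrt{|U|},\ \varepsilon^{-1}\log(D+2)\}\big).$$
*The hidden constant is absolute, and the last term is omitted when $\varepsilon=0$.*

We go through the stages in order.

**Pruning (lines 1–2).**

**LEMMA 3.2.** *A laminar subfamily of $Q$ of weight at least $W(Q)/(4D+2)$ can be found in polynomial time. Moreover, for every $\delta\in(0,1]$ and $B\ge2$, the values of $\mathrm{OPT}_\delta$ on the layers sum to at least $\mathrm{OPT}_\delta(Q)/2$.*

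*Proof.* By Markov's inequality, the sets with $C_2(q)\le2D$ carry at least half of the weight. Among these, repeatedly select a heaviest remaining set and delete the sets crossing it. This keeps at least a $1/(2D+1)$ fraction of their weight, proving the first claim. Consequently,
$$W(Q\setminus Q_0)\le\frac{D\,W(Q)}{\Delta}\le\frac{W(Q)}{8(D+1)}\le\frac{\mathrm{OPT}_1(Q)}2\le\frac{\mathrm{OPT}_\delta(Q)}2.$$
An optimal tree therefore earns at least half of its score from the layers. ∎

**Packing chains (line 3).** Consider a layer with sizes in $[s,2s)$. For each of its sets $q$, compute by dynamic programming a heaviest inclusion chain in the layer whose largest member is $q$. Let $h(q)$ be its weight.

Start with $X=\emptyset$ and scan the sets by nonincreasing $h$. *Accept* $q$ if $|q\cap X|\le\varepsilon s/2$. In that case, *select* every member $q'$ of its chain, create the category $q'\setminus X$ for it, and then add the items of $q$ to $X$.

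Categories created in one step are nested, and categories from different steps are disjoint, so the result is laminar. No set is selected twice, because any later superset of a selected set has at least $s$ items in $X$.

**LEMMA 3.3.** *The selected weight is at least the layer's $\mathrm{OPT}_1$ divided by $\min\{2s,\ |U|/s,\ 4/\varepsilon\}$.*

*Proof.* Let $p_1,\dots,p_t$ be the maximal members of an optimal laminar subfamily of the layer. They are disjoint. No set of the layer contains two disjoint sets of the layer, so the members inside $p_i$ form a chain. The optimum is thus at most $\sum_ih(p_i)$. The bound $|U|/s$ follows because $t\le|U|/s$ and the first scanned set is accepted.

Give each item of $X$ the price $h(q)$, where $q$ is the first accepted set containing it. The prices total at most $2s$ times the selected weight. Just after $p_i$ is scanned, more than $\varepsilon s/2$ of its items lie in $X$, whether or not it was accepted. Each of them has price at least $h(p_i)$. Hence the prices total at least $\max\{1,\varepsilon s/2\}\sum_ih(p_i)$. ∎

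**Merging layers (line 4).** Process the layers of one residue class in increasing order. Call the maximal categories of the family built from the previous layers *blocks*. From each category $C$ of the current layer, remove the items of every block that is not contained in $C$.

This operation preserves inclusion and disjointness within the layer. Afterwards, each block is either inside or disjoint from each new category. The combined family is therefore laminar, and each category remains a subset of the set for which it was created.

To bound the loss, let $q$ be a selected set in a layer with sizes in $[s,2s)$. Before merging, its category is $C=q\setminus(q_1\cup\dots\cup q_t)$, where the $q_i$ are the sets accepted in earlier steps that meet $q$. As $|q\cap q_i|\le\varepsilon s/2<s$, each $q_i$ crosses $q$, and so $t\le\Delta$.

Suppose a block meets $C$ and is not contained in it. Then one of $q,q_1,\dots,q_t$ contains some but not all of its items. The input set for which the block was created contains the block and has size below $s$, so it crosses that set. Hence there are at most $\Delta(\Delta+1)$ such blocks. Each has size below $2s/2^g$, so together they have at most $\varepsilon s/2$ items. Including the loss in line 3, $q$ loses at most $\varepsilon s\le\varepsilon|q|$ items.

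*Proof of Theorem 3.1.* Line 1 gives ratio $4D+2$. By Lemmas 3.2 and 3.3, the best single layer gives ratio at most
$$2\sum_{j:\,2^j\le k}\min\{2^{j+1},|U|/2^j\}=O(\min\{k,\sqrt{|U|}\}).$$
For $\varepsilon>0$, the best residue class gives ratio at most $8g/\varepsilon$. This is $O(\varepsilon^{-1}\log(D+2))$ when $1/\varepsilon\le D+2$. When $1/\varepsilon>D+2$, line 1 already gives $O(1/\varepsilon)$. ∎

### 3.2 General Algorithm

For $\delta<1$, an optimal category need not be an input set, and it may cover many sets that cross one another. Categories can also cross when their input sets do not. We handle the first difficulty by enumeration and linear programming, and the second by a randomized merge.

**THEOREM 3.4.** *Fix rationals $0<\varepsilon<\delta\le1$. For every integer $B\ge2$, the threshold and cutoff Jaccard and $F_1$ variants have a randomized approximation with slack $\varepsilon$, running time $N^{O(B^2)}$ and ratio*
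$$O\Big(1+\frac{\log(D+2)}{\log B}\Big).$$
*The hidden constants depend only on $\delta$ and $\varepsilon$.*

Taking $B=2$ gives ratio $O(\log(D+2))$ in polynomial time. Taking $B=2+\lfloor\log_2(D+2)\rfloor$ gives $O(\log D/\log\log D)$ in quasi-polynomial time, matching Theorem 2.2.

**A linear loss.** Let $\eta=\varepsilon/9$ and $\lambda_i=1-\delta+i\eta$, so that $\lambda_9<1$. Define
$$\ell(q,C)=|q\setminus C|+\delta|C\setminus q|=|q|+\delta|C|-(1+\delta)|q\cap C|.$$
Adding or removing one item in either argument changes $\ell$ by at most 1. We say that $C$ *$i$-serves* $q$ if $\ell(q,C)\le\lambda_i|q|$. This is the same as $|q\cap C|\ge(\delta-i\eta)|q|+\delta|C\setminus q|$. Hence 0-serving is equivalent to $J\ge\delta$, and 9-serving implies $J\ge\delta-\varepsilon$. For a random category $C$ and $i\le8$, Markov's inequality gives
$$\mathbb E\,\ell(q,C)\le\lambda_i|q|\ \Longrightarrow\ \Pr[C\ (i+1)\text{-serves }q]\ge\eta/\lambda_{i+1}\ge\eta.\tag{1}$$

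**Listing served families.** Fix a layer with sizes in $[s,Bs)$. Although there are too many categories to list, we can approximately list the families they serve.

**LEMMA 3.5.** *In time $N^{O(B)}$ one can compute a list $\mathcal F$ of subfamilies of the layer with the following property. For every $C\subseteq U$ with $|C|\le Bs/\delta$, some $F\in\mathcal F$ contains all sets of the layer that $C$ 1-serves, and only sets that $C$ 5-serves.*

*Proof.* For $y\in\mathbb R^U$, write $y(q)=\sum_{u\in q}y_u$. Start from $y=0$. While some $q$ in the layer has $\big|y(q)-|q\cap C|\big|>\eta|q|$, add $\pm\eta\mathbf 1_q$ to $y$, with the sign that reduces this error. Each step lowers $\|y-\mathbf 1_C\|_2^2$ by at least $2\eta^2|q|-\eta^2|q|\ge\eta^2s$. The initial value is $|C|$, so there are at most $B/(\delta\eta^2)$ steps.

Enumerate all sums $y$ of at most this many vectors $\pm\eta\mathbf 1_q$, and all $m\in\{0,\dots,|U|\}$. For each pair, list the family of sets $q$ in the layer with
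$$|q|+\delta m-(1+\delta)y(q)\le\lambda_3|q|.$$
For the vector constructed above and $m=|C|$, the left side is within $2\eta|q|$ of $\ell(q,C)$ for every $q$ in the layer. ∎

**Solving one layer.** A *template* $\tau$ is a rooted forest with at most $2B/(\delta\eta)$ nodes, each node $v$ carrying a label $F_v\in\mathcal F$. It *mentions* $q$ if some label contains $q$. There are $N^{O(B^2)}$ templates.

We use a linear program with variables in $[0,1]$. The variable $x_\tau$ represents using $\tau$, the variable $z_{\tau vu}$ represents placing item $u$ at its node $v$, and $b_q$ represents covering $q$. Let $\bar z_{\tau vu}$ be the sum of $z_{\tau v'u}$ over the nodes $v'$ in the subtree of $v$. Maximize $\sum_qW(q)b_q$ subject to
$$b_q\le\sum_{\tau\text{ mentions }q}x_\tau\quad(\forall q),\qquad\sum_vz_{\tau vu}\le x_\tau\quad(\forall\tau,u),\qquad\sum_{\tau,v}z_{\tau vu}\le1\quad(\forall u),$$
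$$\sum_{u\in q}(x_\tau-\bar z_{\tau vu})+\delta\sum_{u\notin q}\bar z_{\tau vu}\le\lambda_5|q|\,x_\tau\qquad(\forall\tau,\ v,\ q\in F_v).\tag{2}$$

**LEMMA 3.6.** *In randomized time $N^{O(B^2)}$ one can find a laminar family such that the sets of the layer that it 7-serves have expected weight at least $\eta^2/2$ times the layer's $\mathrm{OPT}_\delta$.*

*Proof.* We first show that the value of the program is at least the layer's $\mathrm{OPT}_\delta$. Take an optimal laminar family and delete the categories that cover no set of the layer. The remaining ones have sizes in $[\delta s,Bs/\delta]$.

For each maximal category $R$, scan the categories contained in $R$, including $R$, by increasing size. Keep $C$ unless it contains a kept $C'$ with $|C\setminus C'|\le\eta s$. Every covered set is then 1-served by a kept category.

The kept categories inside $R$ form a forest under inclusion. A node with at most one child has more than $\eta s$ items that lie in no child, so there are at most $B/(\delta\eta)$ such nodes. The other nodes are fewer than the leaves. Labelling the nodes by Lemma 3.5 therefore gives a template $\tau$.

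Set $x_\tau=1$, and place each item at the smallest kept category containing it, if there is one. If several categories $R$ give the same template, use only one of them. The categories $R$ are disjoint, so this solution is feasible with $b_q=1$ for every covered $q$.

We now round an optimal solution of the program. Activate each template independently with probability $\eta x_\tau$. Each active template requests each item $u$ for at most one of its nodes, choosing $v$ with probability $z_{\tau vu}/x_\tau$, independently of everything else. An item requested exactly once is placed as requested, and the other items are left unplaced. The item sets of the subtrees form a laminar family.

Fix $q$. Some active template mentions it with probability at least $1-e^{-\eta b_q}\ge\eta b_q/2$. Condition on $\tau$ being the first such template in a fixed order, and fix a node $v$ with $q\in F_v$. By (2), the set of items requested for the subtree of $v$ has expected loss at most $\lambda_5|q|$.

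The conditioning does not raise the activation probability of any other template. Thus each item is requested by another template with probability at most $\eta$. Removing an item increases the loss only if the item is in $q$, so the final expected loss is at most $\lambda_6|q|$. The lemma follows from (1). ∎

**Merging layers.** We now take $g=1+\lceil\log_B(2\Delta/(\delta\eta))\rceil$.

**LEMMA 3.7.** *Suppose that each layer of one residue class modulo $g$ is given a laminar family. In randomized polynomial time one can find a single laminar family such that every set 7-served by the family of its own layer is 9-served with probability at least $\eta$.*

*Proof.* For each such set $q$, choose a category $C_q$ that 7-serves it, and discard the categories not chosen. Since $\lambda_7<1$, we have $C_q\cap q\neq\emptyset$ and $|C_q|\le2|q|/\delta$.

Within a layer, group the served sets by the maximal category $R$ that contains $C_q$. Divide each group into the connected components of its intersection graph. The *cell* of a component $A$ is $R\cap\bigcup_{q\in A}q$. Intersect each $C_q$ with the cell of its component. This removes only items outside $q$, so the loss does not grow. The cells of a layer are disjoint, and its family remains laminar.

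Let $q$ be a served set in layer $j$. Suppose it *splits* a cell of a lower layer, meaning that it meets the cell without containing it. Then some member of the cell's component crosses $q$. Otherwise each member, being smaller than $q$, would be inside $q$ or disjoint from it, and by connectivity all members would be of the same kind. Different cells have disjoint components, so $q$ splits at most $\Delta$ cells in all lower layers together. Their sizes sum to at most
$$\Delta\cdot2B^{j-g+1}/\delta\le\eta|q|.\tag{3}$$

Renumber the layers of the class as $1,2,\dots$ in increasing order. Independently choose a uniformly random representative in every cell. Let $\pi_i:U\to U$ send each cell of layer $i$ to its representative and fix all other items. Put $\phi_1=\mathrm{id}$ and $\phi_{i+1}=\pi_i\circ\phi_i$. For each served $q$ in layer $i$, output $\phi_i^{-1}(C_q)$.

Preimages preserve laminarity within a layer. Since $C_q$ lies in one cell, every $\phi_{i'}$ with $i'>i$ is constant on $\phi_i^{-1}(C_q)$. This set is therefore inside or disjoint from every output category of a higher layer, and the output is laminar.

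For every fixed $A\subseteq U$ we have $\mathbb E|\pi_i^{-1}(A)|=|A|$, because a cell $Z$ contributes $|Z|$ with probability $|A\cap Z|/|Z|$. By independence and induction,
$$\mathbb E|\phi_i^{-1}(A)|=|A|.\tag{4}$$
Applying (4) to $q\setminus C_q$ and $C_q\setminus q$ gives $\mathbb E\,\ell(\phi_i^{-1}(q),\phi_i^{-1}(C_q))\le\lambda_7|q|$.

If an item $u$ lies in exactly one of $q$ and $\phi_i^{-1}(q)$, then the sequence $\phi_1(u),\dots,\phi_i(u)$ enters or leaves $q$. So for some $h<i$, the item $\phi_h(u)$ lies in a cell of layer $h$ that $q$ splits. By (3) and (4), the expected number of such items $u$ is at most $\eta|q|$. Thus $\mathbb E\,\ell(q,\phi_i^{-1}(C_q))\le\lambda_8|q|$, and (1) completes the proof. ∎

*Proof of Theorem 3.4.* Choose a residue modulo $g$ uniformly at random. Apply Lemma 3.6 to each nonempty layer with that residue, and merge by Lemma 3.7. By Lemma 3.2, the expected $(\delta-\varepsilon)$-score is at least $\eta^3\,\mathrm{OPT}_\delta(Q)/(4g)$. Finally, $g=O(1+\log(D+2)/\log B)$. ∎

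## 4 PRODUCT-BASED REDUCTIONS

### 4.1 Hardness Without Slack

We use Zuckerman's theorem [4]: for every $\beta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with independence number $\alpha\ge m^{1-\beta}$ from those with $\alpha\le m^\beta$.

Fix an integer $K\ge1$ and a graph on $V=\{0,\dots,m-1\}$, with $m$ sufficiently large. We construct, in polynomial time, an unweighted instance with $n=m^K$ sets and
$$\alpha^K\le\mathrm{OPT}_\delta\le O(m^{18})\,\alpha^K.\tag{5}$$
Hidden constants may depend on $\delta$, $K$ and $r$, but the exponent 18 does not.

**Encoding the graph.** Let $\theta=\delta/(1+\delta)<1/2$. A category $C$ covers $q$ exactly when
$$\sigma(q,C):=|q\cap C|-\theta|C|-\theta|q|\ge0.$$
Let $Y$ consist of $V$ and $m$ dummy elements. For $v\in V$, let $\Gamma_v\subseteq Y$ be its neighborhood, padded with dummies to size $m$. Put $\psi_v=\mathbf 1_{\{v\}}-\mathbf 1_{\Gamma_v}$. For a tuple $a=(v_1,\dots,v_K)\in V^K$, define
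$$\psi_a=\sum_i\psi_{v_i},\qquad f_a(y)=\theta+\kappa\psi_a(y),\qquad\text{where }\kappa=\frac{\theta}{Km}.$$
Then $|f_a(y)-\theta|\le\theta/m$. The sum $S=\sum_yf_a(y)=2m\theta+\kappa K(1-m)$ does not depend on $a$.

**Constructing the sets.** Let $\zeta=\kappa/(16m)$, and let $p=\Theta(m^4)$ be the least prime with $p\ge2K/\zeta^2$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and put $\Omega=\mathbb F_p^3$ and $P=p^3$. Define $\xi_a:\Omega\to\mathbb F_p$ by
$$\xi_a(x,b,b')=b\,h_a(x)+b',\qquad h_a(x)=\sum_{i=1}^Kv_ix^{i-1}.$$
The universe consists of the *slots* $\{y\}\times\Omega$ for $y\in Y$, together with a separate core $Z$ of size
$$|Z|=\left\lceil P\cdot\frac{\theta S-\kappa(K-1/2)}{1-2\theta}\right\rceil>0.$$
Thus $|U|=O(m^{13})$. The input sets are
$$q_a=Z\cup\{(y,\omega)\in Y\times\Omega:\ \xi_a(\omega)<p\,f_a(y)\}.$$

The density of $q_a$ in slot $y$ is $\hat f_a(y)=\lceil pf_a(y)\rceil/p$. Let $u_{a,y}(\omega)=\mathbf 1[(y,\omega)\in q_a]-\hat f_a(y)$. This function has mean zero on $\Omega$ and absolute value at most 1.

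For $a\neq a'$, the polynomials $h_a$ and $h_{a'}$ agree at fewer than $K$ points. At every other $x$, the pair $(\xi_a,\xi_{a'})$ is uniform on $\mathbb F_p^2$ as $(b,b')$ varies. In particular it takes the value $(0,p-1)$, so $q_a\ne q_{a'}$. It also follows that
$$\big|\mathbb E[u_{a,y}\,u_{a',y}]\big|\le K/p\le\zeta^2/2.\tag{6}$$

**Evaluating a category.** For $C\subseteq U$, let $c(y)$ be its density in slot $y$, and let
$$d_a(y)=\mathbb E_\omega\big[u_{a,y}(\omega)\,\mathbf 1[(y,\omega)\in C]\big].$$
The density of $q_a\cap C$ in slot $y$ is $\hat f_a(y)c(y)+d_a(y)$. Summing over the slots and the core gives
$$\frac{\sigma(q_a,C)}P=\kappa\Big(\langle\psi_a,c\rangle-K+\frac12\Big)+\sum_yd_a(y)-(1-\theta)\frac{|Z\setminus C|}P+E.\tag{7}$$
Here $E$ is $\sum_y(\hat f_a(y)-f_a(y))(c(y)-\theta)$ plus a term in $[0,1/P)$ from rounding $|Z|$. Hence $|E|\le3m/p\le\kappa/8$.

**Lower bound in (5).** Let $I$ be a maximum independent set and take $C=Z\cup(I\times\Omega)$. Every $d_a(y)$ vanishes, and $\langle\psi_a,c\rangle=K$ for $a\in I^K$. By (7), $C$ covers all these $\alpha^K$ sets.

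**Upper bound in (5).** Fix any category $C$. For a slot $y$, let $T=\{a:d_a(y)>\zeta\}$. By Cauchy–Schwarz and (6),
$$\zeta^2|T|^2\le\mathbb E\Big[\Big(\sum_{a\in T}u_{a,y}\Big)^2\Big]\le|T|+\zeta^2|T|^2/2,$$
so $|T|\le2/\zeta^2$. Therefore all but $4m/\zeta^2=O(m^5)$ tuples satisfy $\sum_yd_a(y)\le2m\zeta=\kappa/8$.

If $C$ covers $q_a$ for such a tuple, then (7) gives $\langle\psi_a,c\rangle\ge K-3/4$. Since $\langle\psi_v,c\rangle\le1$ for all $v$, every entry of $a$ belongs to $I_C=\{v\in V:\langle\psi_v,c\rangle>0\}$. Each $v\in I_C$ has $c(v)>c(v')$ for all its neighbors $v'$, so $I_C$ is independent.

Thus $C$ covers at most $\alpha^K+O(m^5)$ sets. A tree has $O(m^{13})$ distinct categories, which proves (5).

**Absence of small conflicts.** Given distinct tuples $a_1,\dots,a_r$, choose distinct slots $y_1,\dots,y_r$. Let $C$ consist of $Z$ and, for each $j$, the part of $q_{a_j}$ in slot $y_j$. Evaluate (7) at $a=a_i$. The first term is $O(1/m)$ in absolute value. We have $d_a(y_i)=\hat f_a(y_i)(1-\hat f_a(y_i))$, while $|d_a(y_j)|\le K/p$ for $j\neq i$ by (6). All other slots contribute zero. Hence $\sigma(q_{a_i},C)/P=\theta(1-\theta)+o(1)>0$, and $C$ covers all $r$ sets.

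*Proof of Theorem 2.1.* Take $\beta=\gamma/4$ and $K=\lceil72/\gamma\rceil$. By (5), the optima in the two cases of Zuckerman's theorem differ by a factor of
$$\Omega(n^{1-2\beta-18/K})=\Omega(n^{1-3\gamma/4}).$$
For large $m$ this exceeds any constant multiple of $n^{1-\gamma}$. The other variants follow from Section 2.2. ∎

### 4.2 Hardness With Slack

We use Petrank's gap theorem for 3-dimensional matching [5]. There is a constant $c\in(0,1)$ for which the following is NP-hard. Given a family of triples on an $m$-element set $V$, distinguish the case where some of the triples partition $V$ from the case where every family of disjoint triples covers at most $(1-c)m$ elements. We may assume $m\ge6$. Put $\varepsilon_0=c/20$ and $\mu=c/10$.

**Constructing the sets.** For an integer $L\ge1$, let $U=V^L$. For $1\le j\le L$, the input sets of *level $j$* are all products
$$A_1\times\dots\times A_j\times V^{L-j},$$
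where the $A_i$ are given triples. The weight of a set is its size.

If some triples partition $V$, their products form $L$ nested partitions of $U$, so $\mathrm{OPT}_1\ge L|U|$.

**LEMMA 4.1.** *In the second case of Petrank's theorem, every tree has $(1-\varepsilon_0)$-score at most $4|U|/c$.*

*Proof.* Choose a category $C_q$ for each covered set $q$. From $J(q,C_q)\ge1-\varepsilon_0$ we get
$$|q\,\triangle\,C_q|\le\mu\min\{|q|,|C_q|\}.$$

We claim that if $q'\ne q$ and $C_{q'}\subseteq C_q$, then $q'$ has a larger level than $q$. Otherwise $|q'|\ge|q|$ and $|q'\setminus q|\ge|q'|/3$: at equal levels the two products differ in some triple, and at unequal levels $|q|\le|q'|/2$. This contradicts
$$|q'\setminus q|\le|q'\setminus C_{q'}|+|C_q\setminus q|\le2\mu|q'|.$$
In particular, the chosen categories are distinct. They form a forest under inclusion.

Let $C=C_q$ be an internal node, with $q$ of level $j<L$. Let its children $C_1,\dots,C_t$ belong to the sets $q_1,\dots,q_t$. A *line* is a copy of $V$ in $U$ obtained by fixing every coordinate except coordinate $j+1$. The set $q$ is a union of lines. By the claim, every nonempty intersection of $q_i$ with a line is a copy of a given triple. Call such a copy *intact* if it lies in $C_i$.

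The intact triples, over all $i$, are pairwise disjoint and lie in $C$. They cover at most a $1-c$ fraction of each line. The number of items in them is therefore at most
$$(1-c)|q|+|C\setminus q|\le(1-c+2\mu)|C|.$$
The number of remaining items in $C_i$ is at most $|C_i\setminus q_i|+2|q_i\setminus C_i|\le2\mu|C_i|$. Hence
$$\sum_i|C_i|\le(1-c+4\mu)|C|\le(1-c/2)|C|.$$
The roots of the forest are disjoint, so summing over depths gives $\sum_q|C_q|\le2|U|/c$. The lemma follows from $W(q)=|q|\le2|C_q|$. ∎

*Proof of Theorem 2.2.* Suppose such an algorithm exists. Fix $\beta>0$ and take $L=\lceil m^\beta\rceil$. The instance has length $m^{O(L)}$, and $D<n\le M:=m^{4L}$. Since $\log M/\log\log M=O(L/\beta)$, we have $\rho(D)\le\rho(M)=o(L)$.

If a partition exists and $m$ is large, the expected $(1-\varepsilon)$-score of the output is therefore at least $(4/c+1)|U|$. No score exceeds $n|U|$, so the score exceeds $4|U|/c$ with probability at least $1/n$. By Lemma 4.1, this never happens in the second case.

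Thus $O(n)$ runs distinguish the two cases with bounded error. The total time is $2^{(L\log m)^{O(1)}}$, where the constant in the exponent is independent of $\beta$. As $\beta$ is arbitrary, this contradicts the assumption. ∎

## 5 RELATED WORK

The closest works are [1] and [2], together with the journal treatment [3]. The model, the parameter $D$ and the connection to independent sets are theirs. To our knowledge, the earlier bounds for the Jaccard and $F_1$ variants left the hardness exponent between $1/2$ and $1$, and no logarithmic guarantee with slack was known.

Without slack, the Exact variant is a weighted independent set problem. Kako et al. [6] studied the weighted average degree and obtained ratios $O(D)$ by a greedy method and $O(D\log\log D/\log D)$ by semidefinite programming. The first claim of Lemma 3.2 is a standard bound of the greedy kind. Conversely, every graph is a conflict graph: represent a vertex by its incident edges and one private item. Chan's $\Omega(d/\log^4d)$ NP-hardness for graphs of degree $d$ [7] thus shows that the dependence on $D$ must stay nearly linear without slack. The terms $k$ and $\sqrt{|U|}$ in Theorem 3.1 extend familiar greedy bounds for weighted set packing (see [8]) to laminar families.

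Our algorithms draw on several established ideas. Grouping scales by residue is in the spirit of the shifting technique [9], and Lemma 3.6 uses randomized rounding with alterations. The potential argument in Lemma 3.5 is the one behind weak regularity and boosting [10, 11]. For a single center, Ben-David, Eiron and Simon [12] showed that relaxing the radius makes the densest ball problem tractable. Li, Ma and Wang [13] combined the enumeration of a few inputs with linear programming for Closest String. In our setting, many categories of very different sizes must also fit into one tree.

On the hardness side, covering sets by one category resembles Close to Most Strings, for which Boucher et al. [14] ruled out an approximation scheme unless ZPP = NP. Amplifying a gap by combining linear constraints follows work on Max-Satisfy, such as [15]. The count of exceptional tuples in Section 4.1 is the usual Johnson-bound argument. Recursive composition as a source of polylogarithmic hardness appears in Halperin and Krauthgamer [16].

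## 6 CONCLUSION

Any fixed slack reduces the approximation ratio for category trees from linear to logarithmic in $D$, and the logarithmic guarantee holds at every fixed Jaccard or $F_1$ threshold. Without slack, these variants are NP-hard to approximate within $n^{1-\gamma}$.

For the Exact variant with small fixed slack, and under the assumption of Theorem 2.2, the best quasi-polynomial-time ratio is $\Theta(\log D/\log\log D)$. In polynomial time, a factor of $\log\log D$ separates our bounds. Closing this gap, and finding the best dependence on $\varepsilon$ when $\delta<1$, remain open.
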